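# Fashionably Late: Short Proofs for Synchronous Parallel In-Place Sorting and Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodrich and Sridhar [arXiv '26] show that an arbitrary CRCW PRAM with $n$ processors can sort $n$ elements in $O(\log n)$ span with high probability and $O(n\log n)$ expected work, using constant private memory per processor and no shared memory besides the input. Their proof combines a recursive sample sort with a new balls-into-bins analysis. We give a short, self-contained proof of the same theorem. Each processor waits for a random number of rounds and then inserts its element into an ordinary binary search tree. The delays keep the tree shallow however write conflicts are resolved. We also give direct proofs, for every processor count $p\le n$, of their bounds for prefix sums, packing, random permutation, list and full binary tree contraction, and the upper hull of presorted points in general position.

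## I. Introduction

A parallel algorithm is *in-place* if it needs almost no memory beyond its input. Fast parallel algorithms usually keep auxiliary arrays and recursive bookkeeping, and removing these tends to complicate both the algorithm and its analysis. We show that optimal sorting with one processor per element needs no such complications.

### A. Prior Work

Gu, Obeya, and Shun [2] introduced parallel in-place (PIP) models for fork-join computation. Goodrich and Sridhar [1] developed a synchronous counterpart. Among their main results, the one with the longest proof is the sorting theorem [1, Theorem 9]. That proof adapts the sample sort of Blelloch, Fineman, Gu, and Sun [3] and imports its bucket-size lemma and its analysis of the recursion. It then distributes elements into buckets by a congested balls-into-bins process, analyzed in two phases.

Outside the in-place setting, optimal sorting is possible even deterministically [4], [5], but by much more involved algorithms. A simpler randomized approach lets concurrent writes choose quicksort pivots [6]–[8]. The simplest version we know, and the closest to ours, is that of Blelloch, Gu, Shun, and Sun [9], who insert all keys into a binary search tree at once. Their analysis needs a random key order and priority writes. With arbitrary writes, an adversary can let the smallest key win every conflict, and the tree becomes a path.

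We use the standard PRAM variants: EREW, CREW, and CRCW. In the *arbitrary* CRCW PRAM, we allow the winner of a write conflict to be chosen by an adversary who knows all our random choices. In the *priority-write* version, the largest value wins. *Span* is the number of parallel steps, and *work* is the number of operations performed by non-idle processors.

The input is an array $A[1..n]$ with $n\ge2$. As in [1], a cell can hold an input item or an integer of magnitude $O(n)$. Logarithms are binary. A bound holds *with high probability* (w.h.p.) if, for each $c\ge1$, it holds with probability at least $1-n^{-c}$, with a hidden constant depending on $c$.

### B. Our Contributions

**Definition 1.** A PRAM algorithm is *in-place* if its only shared memory is the input and each processor has $O(1)$ private cells.

Our main contribution is a new proof of the sorting theorem of [1], stated below as Theorem 3. It uses no recursion, sampling, buckets, or prefix sums, and it quotes no earlier algorithmic result. The key observation is that *random starting times can replace priority writes*. If all processors descend a tree at the same speed, then whoever starts earlier reaches any given position earlier.

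The resulting tree is essentially a zip tree [10] whose ties are broken by an adversary. Our height bound adapts the analysis of zip trees and skip lists [10], [11]. Random starting times are familiar from graph decomposition [12], but we have not seen them used for concurrent tree insertion.

Section II shows how to borrow memory from the input, and Section III proves the sorting theorem. Section IV, which sorting does not need, reproves the other results that [1] marks as main. Those algorithms work for all $1\le p\le n$ and are *Synchronous Strict PIP* in the sense of [1]: they are in-place and have $O((n/p)\,\mathrm{polylog}\,n)$ span. Table I lists the bounds, with $\lambda=\log(2p)$.

| Problem | PRAM | Span | Work | Theorems of [1] |
|---|---|---|---|---|
| **Sorting** ($p=n$)† | arbitrary CRCW | $O(\log n)$ | $O(n\log n)$ | 9 |
| Prefix | EREW | $O(n/p+\lambda)$ | $O(n)$ | 2, 14 |
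| Packing, partition | EREW | $O(n\lambda/p)$ | $O(n)$ | 3, 16 |
| Random permutation† | priority-write CRCW | $O((n/p+\log n)\lambda)$ | $O(n)$ | 7, 19 |
| List, full binary tree contraction† | EREW | $O((n/p+\log n)\lambda)$ | $O(n)$ | 5, 19 |
| Presorted upper hull | CREW | $O(n\lambda/p)$ | $O(n\lambda)$ | 8, 21 |

*Table I. Each bound is at least as strong as its counterpart in [1]. In rows marked †, span is w.h.p. and work is expected. As in [1], hull points have distinct $x$-coordinates and are in general position.*

## II. Borrowing the Input

Goodrich and Sridhar let a processor expose a private value by briefly swapping it into the input, which they call *windowing*. We state this idea once in general form, so that we may use ordinary shared arrays afterwards.

**Lemma 2.** *Suppose a PRAM algorithm has $p\le n$ processors with $O(1)$ private cells each, and uses a constant number of shared arrays of length $p$ besides $A$. Then it can be run in-place on the same type of PRAM, with $O(1)$ span and $O(p)$ work per step.*

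*Proof.* Processor $i$ privately stores entry $X[i]$ of each extra array $X$. We serve the reads of a step and then its writes, both as follows. First, the accesses to $A$ are made directly. Then, for each $X$ in turn, every processor $i$ swaps $X[i]$ with $A[i]$, the accesses to $X$ are made on $A$, and every processor swaps back. Two accesses collide exactly when they collide in the original step. ∎

## III. Sorting with Constant Space Per Processor

This section proves the following.

**Theorem 3.** *On an arbitrary CRCW PRAM with $n$ processors, $n$ elements can be sorted in-place in $O(\log n)$ span w.h.p. and $O(n\log n)$ expected work. The output is always correct.*

### A. Delayed Insertion

Write $i\prec j$ if $A[i]<A[j]$, or if $A[i]=A[j]$ and $i<j$. We build a binary search tree on the indices $1,\dots,n$ under this order. The tree is stored in *slots* $\mathit{root}$, $\mathit{left}[v]$, and $\mathit{right}[v]$, all initially empty. An array $\mathit{size}$ starts at zero, and an empty slot is treated as having size zero.

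Let $L=\lceil\log n\rceil$. Processor $i$ lets $g_i$ be the number of heads before the first tail in a sequence of fair coin flips, so $\Pr[g_i\ge j]=2^{-j}$. Its *delay* is
$$d_i=\max(L-g_i,\,0),$$
which is determined by the first $L$ flips. All processors then run Algorithm 1 in lockstep.

**Algorithm 1.** Sorting, as executed by processor $i$.

```
 1  a ← A[i];  s ← the slot root
 2  for rounds t = 1, 2, ... until every index is placed:
 3      if t > d_i and i is not placed:
 4          if s is empty, write i to s
 5          v ← the index now in s
 6          if v = i, then i is placed
 7          else s ← the slot left[v] if i ≺ v, right[v] otherwise
 8  T ← the number of rounds executed
 9  repeat T times: size[i] ← 1 + size[left[i]] + size[right[i]]
10  search for i from the root, allowing T steps, and let r be the
        sum of 1 + size[left[v]] over the nodes v ≼ i on the path
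11  A[r] ← a
```

To test the condition in line 2, one processor clears a shared flag and then every unplaced processor sets it.

**Lemma 4.** *Algorithm 1 sorts $A$. If the tree has $H$ levels, then $T\le L+H$. If $v$ is an ancestor of $u$, then $d_v\le d_u$.*

*Proof.* A filled slot never changes, and each index follows its search path to the slot it wins. Hence the result is a binary search tree. Give the root depth $0$. Until it is placed, processor $i$ visits a slot of depth $D$ in round $d_i+D+1$. It follows that $H\le T\le L+H$.

Let $v$ be an ancestor of $u$, at depth $D$. Then $v$ fills its slot in round $d_v+D+1$, and $u$ reads $v$ from that slot in round $d_u+D+1$. Therefore $d_v\le d_u$.

After $j$ repetitions of line 9, every subtree with at most $j$ levels has its correct size. Since $H\le T$, all sizes are correct at line 10, and all searches finish within $T$ steps. The indices $u\preceq i$ are exactly the nodes $v\preceq i$ on the path to $i$, together with their left subtrees. So $r$ is the rank of $i$, and line 11 sorts $A$. ∎

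### B. The Height of the Tree

**Lemma 5.** *For every integer $k\ge1$, and however write conflicts are resolved,*
$$\Pr[H\ge3k]\le5n^2(2/3)^k.$$

*Proof.* Call $v$ *early* if $g_v\ge L$, and *late* otherwise. The probability that there are at least $k$ early indices is at most $\binom nk2^{-Lk}\le1/k!$.

Fix an index $x$. List the values $g_u$ for $u\succ x$ in increasing $\prec$-order of $u$, and extend the list indefinitely by independent copies of $g=g_1$. Call a term a *record* if no earlier term exceeds it, and let $R_k$ be the value of the $k$th record.

Suppose $v\succ x$ is a late ancestor of $x$. Every $u$ with $x\prec u\prec v$ lies in the subtree of $v$. Lemma 4 gives $d_u\ge d_v>0$, and hence $g_u\le g_v$. Thus $g_v$ is a record of value less than $L$. Records never decrease, so if $x$ has $k$ such ancestors, then $R_k<L$.

After a record of value $a$, the next record is the first later term that is at least $a$. Given the past, it is distributed as $a+g$, because $\Pr[g\ge a+j\mid g\ge a]=2^{-j}$. Hence $R_k$ is a sum of $k$ independent copies of $g$. Since $\mathbb E[2^{-g}]=\sum_{j\ge0}2^{-2j-1}=2/3$, Markov's inequality gives
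$$\Pr[R_k<L]\le2^L\,\mathbb E[2^{-R_k}]\le2n(2/3)^k.$$
The same argument applies to late ancestors $v\prec x$.

We have listed $2n+1$ bad events, all depending only on the coins. If none occurs, every node has fewer than $k$ early ancestors and fewer than $k$ late ancestors on each side, so $H<3k$. Their total probability is at most $1/k!+4n^2(2/3)^k\le5n^2(2/3)^k$. ∎

*Proof of Theorem 3.* Algorithm 1 takes $O(L+H)$ steps. It uses three arrays of length $n$, two shared variables, and $O(1)$ private cells per processor. By Lemma 2, it runs in-place in $O(L+H)$ span and $O(n(L+H))$ work.

Taking $k=\lceil2(c+5)\log n\rceil$ in Lemma 5 gives $\Pr[H\ge3k]\le5n^{-c-3}\le n^{-c}$, which proves the span bound. Since $H\le n$ always, the case $c=1$ also gives $\mathbb E[H]\le3k+1=O(\log n)$, which proves the work bound. ∎

## IV. Sweeps for Every Processor Count

We now let $1\le p\le n$ and follow the plan of [1], [2], processing up to $p$ items at a time. The case $p=n$ needs no separate treatment.

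### A. Parallel Prefix

Suppose each of $b\le p$ processors holds a value, and $\oplus$ is an associative constant-time operation. The processors swap their values into $A[1..b]$ and run the standard scan [13]:

1. For $s=1,2,4,\dots$ up to $b$, set $A[j]\leftarrow A[j-s]\oplus A[j]$ at all multiples $j\le b$ of $2s$.
2. For the same $s$ in decreasing order, make the same update at $j=3s,5s,\dots$ up to $b$.

They then swap back. This *scan* computes all prefixes in $O(\lambda)$ span and $O(b)$ work on an EREW PRAM. With $x\oplus y=x$, a scan in either direction broadcasts a value.

For the whole input, each processor sums a segment of at most $\lceil n/p\rceil$ items, the totals are scanned, and each processor revisits its segment. As in [1], this gives the following.

**Theorem 6.** *Prefix sums can be computed in-place on a $p$-processor EREW PRAM in $O(n/p+\lambda)$ span and $O(n)$ work.*

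### B. Packing

One operation handles most of our data movement.

**Lemma 7 (Gathering).** *Suppose $k$ of the first $b\le p$ processors name distinct source cells of $A$. We can permute $A$ in-place so that the source items occupy a given interval of $k$ cells, in processor order, changing no cell outside the sources and the interval. This takes $O(\lambda)$ span and $O(b)$ work on an EREW PRAM.*

*Proof.* The processors save their source items and number them by a scan. In an extra array, they flag the cells of the interval that are sources. There are as many unflagged cells as there are sources outside the interval. Number both sets by scans, and use another array to move the $j$th unflagged item to the $j$th outside source. Finally, write the saved items into the interval. Apart from the scans, this takes $O(1)$ steps, to which Lemma 2 applies with $b$ processors. ∎

To move all marked items to the front of $A$, sweep it in blocks of $p$ cells and gather each block's marked items directly after those already packed. To partition, mark the items smaller than the pivot, pack them, and swap the pivot into place.

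**Theorem 8.** *Packing and partition can be performed in-place on a $p$-processor EREW PRAM in $O(n\lambda/p)$ span and $O(n)$ work.*

### C. Random Permutation and Contraction

For these problems, [1] relies on the dependence-depth analyses of Shun et al. [14]. We replace them by one lemma.

**Lemma 9.** *Suppose $n$ items are retired in rounds. When $m$ remain, a round takes $O(\lambda)$ span and $O(b)$ work, where $b=\min(p,m)$. It retires $K\le b$ items, and $\mathbb E[K]\ge b/8$ given the past. Then the total span is $O((n/p+\log n)\lambda)$ w.h.p., and the expected work is $O(n)$.*

*Proof.* The values $K$ sum to $n$, so the expected sum of the values $b$ is at most $8n$. This bounds the work.

For the span, let $Y=K/b$. Charging $1/b$ to each retired item shows that the values $Y$ sum to at most
$$\Phi=\sum_{j=1}^n\frac1{\min(p,j)}\le \frac np+1+\ln n.$$
Since $2^{-Y}\le1-Y/2$ on $[0,1]$, each round has $\mathbb E[2^{-Y}]\le15/16$ given the past. By Markov's inequality, round $r$ takes place with probability at most $2^\Phi(15/16)^r$. Hence there are $O(n/p+\log n)$ rounds w.h.p. ∎

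*1) Random permutation.* We run a batched Knuth shuffle in which the unretired items occupy the last $m$ cells. Each of $b$ processors draws one of these cells uniformly, saves its content, and priority-writes its own number there. The winners restore their cells. We gather the $K$ won items at the front of the $m$ cells and retire them.

The choice of winners is unaffected by relabeling the cells. So, given $K$, the gathered items form a uniformly random ordered $K$-tuple, and by induction the final permutation is uniform. The $j$th draw differs from all earlier draws with probability at least $1-(j-1)/m$. Summing over $j\le b$ gives $\mathbb E[K]\ge b/2$.

*2) List and tree contraction.* List contraction splices every node but the last out of a doubly linked list. Tree contraction *rakes* the leaves of a full binary tree, stored with parent and child pointers, until one node is left. A rake deletes a leaf and its parent and puts the leaf's sibling in the parent's place. In a preliminary pass, each tree node records in the sign of its children's parent pointers which side they are on.

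We use random mating [15] and, as in [16], rake from one side at a time. Each of $b$ processors holds an unretired node. The last list node, internal tree nodes, and a leaf that is the root are retired immediately. Every other held node $i$ flips a coin.

- In a list, $i$ is a *candidate* if it flips heads. Let $f_i=i$, and let $w_i$ be its successor.
- In a tree, a random side is broadcast. Leaf $i$ is a candidate if it is on that side and flips heads. Let $f_i$ be its parent and $w_i$ its sibling.

A candidate $i$ performs its splice or rake, and is retired, unless $w_i=f_j$ for some candidate $j$. The nodes $f_i$ of the candidates are distinct, as are the nodes $w_i$. Thus, once the side is fixed, at most one other coin can block $i$. Each held node is therefore retired with probability at least $1/8$.

To test for blocking, each candidate saves a fixed field of $w_i$ and writes $0$ there. It then saves the same field of $f_i$ and writes $1$ there. Finally, it reads that field of $w_i$ and undoes its two writes in reverse order. All these accesses are exclusive.

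No two deleted nodes $f_i$ are adjacent, and in a tree no sibling $w_i$ of a raked leaf is raked in the same round. Hence the operations update distinct fields of surviving nodes and can run together. A scan then moves the unretired held nodes to the first processors, and the others take new nodes from the input.

Lemma 9 applies to all three algorithms.

**Theorem 10.** *List contraction and full binary tree contraction on a $p$-processor EREW PRAM, and uniform random permutation on a $p$-processor priority-write CRCW PRAM, can be performed in-place in $O((n/p+\log n)\lambda)$ span w.h.p. and $O(n)$ expected work.*

Our contraction algorithms flip their own coins, whereas those of [1] assume randomly ordered input.

### D. 2D Convex Hull

As in [1], we compute the upper hull and store its vertices in order at the front of the array. The lower hull is a symmetric problem.

**Theorem 11.** *Given $n$ points in general position, sorted by distinct $x$-coordinates, a $p$-processor CREW PRAM can compute their upper hull in-place in $O(n\lambda/p)$ span and $O(n\lambda)$ work.*

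*Proof.* We combine Wagener's merging method (see [17]) with a blocked Graham scan [18], using Lemma 2 throughout.

*Merging.* Let $U=u_1,\dots,u_h$ and $V=v_1,\dots,v_\ell$ be upper hulls, with $U$ entirely to the left of $V$. Their joint upper hull has the form $u_1,\dots,u_\alpha,v_\beta,\dots,v_\ell$. For $u\in U$, let $\tau(u)$ be the vertex of $V$ that maximizes the slope from $u$, so that $v_\beta=\tau(u_\alpha)$. We use two tests.

1. For $j<\ell$, the vertex $v_j$ precedes $\tau(u)$ exactly when $u$ is above the line $v_jv_{j+1}$. Indeed, this condition says that the slope from $u$ increases from $v_j$ to $v_{j+1}$. It holds for an initial range of $j$, since the heights of these lines at $u$ increase with $j$.
2. For $i<h$, we have $i<\alpha$ exactly when $\tau(u_i)$ is below the line $u_iu_{i+1}$. Both conditions say that all of $V$ is below that line.

Given such a monotone test on $q^2$ indices, $q$ processors find its first failure in two rounds. They test every $q$th index, and then every index of the interval where the answer changes. In each round, the unique processor at the change announces it. Nesting the first search inside the second, $q^2$ processors find $\alpha$ and $\beta$ in $O(1)$ steps, provided each is confined to $q^2$ consecutive indices.

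*One block.* To find the hull of at most $p$ consecutive points, merge adjacent groups of size $s=1,2,4,\dots$. Each group keeps its hull at its left end and its hull size in an extra array. A merge finds $\alpha$ and $\beta$ using $q=2^{\lceil(\log s)/2\rceil}$, and then cyclically shifts its cells so that $v_\beta,\dots,v_\ell$ follow $u_\alpha$. Since $q^2\le2s$, each processor plays $O(1)$ roles per level. The block therefore takes $O(\lambda)$ steps.

*The sweep.* Let $A[1..h]$ hold the hull $U$ of the blocks processed so far, and compute the hull $V$ of the next block. While $h>p$ and the second test shows $\alpha\le h-p$, decrease $h$ by $p$. This discards only points that are not on the joint hull. Afterwards, $\alpha$ is among the last $p$ indices of $U$, so we find $\alpha$ and $\beta$ in $O(1)$ steps. We gather $v_\beta,\dots,v_\ell$ after $u_\alpha$ by Lemma 7 and update $h$.

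Each iteration of the while loop takes $O(1)$ steps and permanently discards $p$ points, so there are at most $n/p$ iterations overall. Each of the $\lceil n/p\rceil$ blocks takes $O(\lambda)$ further steps, and every step costs $O(p)$ work. ∎
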